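# Exact Minimax Risk of Multi-task Learning in Graphical Models under Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DROP estimator of Shen et al. (2026) fits the nodewise regressions of a Gaussian graphical model with a penalty derived from Wasserstein robustness. Its existing error bounds concern clean data and give no rate. We study $n$ observations from a graph with $p$ nodes and degree at most $s$, after an adversary has moved them by a root mean square distance $R$. A constrained form of DROP attains the minimax total squared error $ps\log(ep/s)/n+R^2$ without knowing $R$. We then determine the constants. Over sparse precision matrices of spectral norm at most $M$, the minimax squared Frobenius risk is asymptotic to
$$\Big(M\sqrt{2ps\log(p/s)/n}+2M^{3/2}R\Big)^2 .$$
This holds whenever $s=o(p)$, $s\log(p/s)=o(n)$ and $R^2=o(p)$, with no bound on the condition number. A similar formula holds for the nodewise coefficients. The constants are attained by a new distributionally robust estimator, which is not known to be efficiently computable.

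**Keywords:** Gaussian graphical model, Distributionally robust optimization, Nodewise regression, Multi-task learning, Minimax risk, Wasserstein contamination

## 1 Introduction

Networks estimated from genomic, financial or imaging data rest on imperfect measurements. Calibration drift and preprocessing can alter every observation slightly, and a faulty sensor can alter one variable completely. A Wasserstein budget covers both situations, because it limits only the total movement of the sample.

Shen et al. (2026) proposed DROP to protect Gaussian graphical model (GGM) estimation against such changes. Their analysis leaves two gaps. First, the bounds in their main theorem contain the unknown error on both sides and yield no convergence rate. Second, the theorem contains no contamination, so it does not measure the protection obtained.

We ask three questions. (i) How accurate is DROP when the sample really is perturbed? (ii) Do the $p$ tasks each pay for the perturbation, or do they share the cost? (iii) What is the smallest possible risk, including its constants?

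Our contributions are as follows.

- **Error Bounds for DROP:** On a convex constraint set, DROP has total prediction and estimation error of order $ps\log(ep/s)/n+R^2$ (Theorem 1). The contamination is paid for once, with no factor of $p$ or $s$.
- **A Sharp Estimator:** A minimax problem over Gaussian-looking samples gives an estimator with explicit constants, simultaneously for every $R$ (Theorem 2).
- **Exact Minimax Risk:** Matching lower bounds identify the asymptotic risk (Theorem 3). To our knowledge, this is the first exact minimax risk for a sparse graphical model under contamination.

Section 2 reviews earlier work. Section 3 defines the estimators, Section 4 states their properties, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Nodewise Regression and DROP

Let $X\in\mathbb R^{n\times p}$ have independent $\mathcal N(0,\Sigma)$ rows, and put $K=\Sigma^{-1}$. The regression of variable $i$ on the others has coefficients $-K_{ji}/K_{ii}$ and noise variance $1/K_{ii}$ (Meinshausen and Bühlmann, 2006). We collect the coefficients as the columns of
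$$B^*=B(K)=I-KD^{-1},\qquad D=\operatorname{diag}(K).$$
Write $A_i$ for column $i$ of a matrix $A$. Given observed data $Y$, the multi-task DROP objective is
$$F(B)=\sum_{i=1}^p\big\{r_i(B)^2+\lambda\,r_i(B)\|B_i\|_1\big\},\qquad r_i(B)=\frac{\|Y_i-YB_i\|_2}{\sqrt n}.\tag{1}$$
It arises by discarding the terms in $\lambda^2$ from
$$\bar F(B)=\sum_{i=1}^p\big(r_i(B)+\tfrac\lambda2\|B_i\|_1\big)^2,$$
a sum of the worst-case losses computed by Blanchet et al. (2019).

Let $\Delta$ be the estimation error. For clean data, assuming a uniform score bound and noise levels below $C_\varepsilon<1$, the main theorem of Shen et al. (2026, Section 4.2) gives
$$\sum_i\frac{\|X\Delta_i\|_2^2}{n}\le\lambda(1+C_\varepsilon)\sum_i\|\Delta_i\|_1+\lambda\sum_i\frac{\|X\Delta_i\|_2}{\sqrt n}\|\hat B_i\|_1,\tag{2}$$
together with a cone inequality of the same kind. They state it for fixed designs. We work in the graphical model itself and prove the design and score conditions that we need.

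### 2.2 Rates and Constants for Clean Data

For well-conditioned models, squared error of order $ps\log p/n$ is attained by Sun and Zhang (2013) and Liu and Wang (2017); lower bounds are in Cai et al. (2016). Bellec et al. (2018) obtain the factor $\log(ep/s)$ for the Lasso. Misra et al. (2020) recover the graph without a condition number bound.

The sharp constant $2$ goes back to Donoho and Johnstone (1994) in the sequence model. It was extended to regression with independent Gaussian covariates by Su and Candès (2016), Javanmard and Montanari (2018) and Guo et al. (2024). In graphical models, the natural route to a constant is to threshold an entrywise efficient estimator (Ren et al., 2015; Janková and van de Geer, 2015). Those estimators require $s=o(\sqrt n/\log p)$ and a bounded spectrum. We need only $s\log(p/s)=o(n)$ and one side of the spectrum.

### 2.3 Estimation from Perturbed Data

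Rosenbaum and Tsybakov (2010) analyze a single sparse regression with a perturbed design. Zhu et al. (2022) and Liu and Loh (2023) obtain rates under Wasserstein-1 contamination for location, covariance and regression problems.

The closest work is Chao and Dobriban (2023), whose contamination models we use. They find exact minimax risks for location estimation and for least squares prediction with perturbed responses. In those problems the optimal estimators are linear. Here the parameter is sparse, it depends nonlinearly on the covariance, and the design is perturbed along with the responses.

Xie (2026) studies precision matrix estimators trained against sample-wise perturbations. Ozminkowski et al. (2026) give near-minimax Frobenius rates for covariance matrices when a fraction of the observations is replaced, which is a different contamination model.

## 3 Methodology

### 3.1 Model Overview

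For $1\le s<p$, set
$$\ell=\log(ep/s),\qquad \tau=\sqrt{2\ell/n},\qquad \phi=\sqrt{ps}\,\tau .$$
We write $\|A\|$ for the spectral norm, $|A|_1$ for the entrywise $\ell_1$ norm, and $\|w\|_\Sigma^2=w^\top\Sigma w$. For vectors or matrices with $n$ rows, $\|A\|_n=\|A\|_F/\sqrt n$ and $\langle A,A'\rangle_n=\operatorname{tr}(A^\top A')/n$. Put $S=X^\top X/n$.

For $M\ge1$, let $\mathcal K(s,M)$ be the set of matrices $K\succ0$ with at most $s$ nonzero off-diagonal entries per column, with $K_{ii}\le1$, and with $\|K\|\le M$. The diagonal bound fixes the units, and $1/M$ plays the role of the restricted eigenvalue. The eigenvalues of $\Sigma$ may be arbitrarily large.

### 3.2 The Constrained DROP Estimator

Some constraint on (1) is needed. Suppose that $p>n$ and $Y=X$, and let $\Pi$ be the projection onto $\ker X$. Its diagonal is positive almost surely, so $F(B(\Pi+tI))\to0$ as $t\downarrow0$. But $F(B(A))>0$ for every $A\succ0$. The problem over positive definite matrices therefore has no minimizer, and its minimizing sequences interpolate the data.

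For $\kappa\ge1$ we use the convex set
$$\mathcal C=\Big\{B:\ B_{ii}=0,\ \ \|B\|\le2\kappa^2,\ \ \lambda\|B_i\|_1\le\tfrac1{32},\ \ \lambda\|(B^\top)_i\|_1\le\tfrac1{32}\ \text{ for all }i\Big\}.$$
Shen et al. assume a bound like the column constraint in a remark after their theorem. Side constraints of this type also appear in Loh and Wainwright (2015).

### 3.3 The Sharp Estimator

Fix $\eta\in(0,1/4]$ and put $k=\lfloor\eta^2n/(2000\ell)\rfloor$. For a pair $(X,K)\in\mathbb R^{n\times p}\times\mathcal K(s,M)$, define
$$T(X,K)=2K-KSK .$$
This is the debiasing map of Janková and van de Geer (2015). Let $\Phi(X,K)$ be obtained by soft thresholding the off-diagonal entries of $T(X,K)$ at $(1+\eta)\tau$. At the true pair, $\Phi$ is an oracle with the optimal risk. We measure the size of the scores by
$$\nu(X,K)^2=\sum_{j=1}^p\ \sup\big\{(u^\top(SK-I)e_j)^2:\ \|u\|_\Sigma\le1,\ \|u\|_0\le2s+1\big\}.$$
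Call the pair *regular* if it satisfies two conditions.

- **(R1)** $|w^\top(S-\Sigma)w'|\le\eta\|w\|_\Sigma\|w'\|_\Sigma$ whenever each of $w,w'$ is either $2k$-sparse or $K$ times a $2k$-sparse vector.
- **(R2)** Every column of $\Phi(X,K)$ has at most $k$ nonzero entries.

With $\gamma=(1+\eta)(2+7\eta)^2M^3$, define
$$\tilde K=\arg\min_{A=A^\top}\ \sup_{(X',K')\text{ regular}}\Big\{\|A-\Phi(X',K')\|_F^2-\gamma\|Y-X'\|_n^2-18\eta M\,\nu(X',K')^2\Big\}.\tag{3}$$
The estimator $\hat K$ is the Frobenius projection of $\tilde K$ onto $\{A:0\preceq A\preceq MI\}$.

Problem (3) has the Lagrangian form of Wasserstein robust optimization. It differs from the derivation of (1) in two ways: one perturbation serves all tasks, and the perturbed sample must look Gaussian.

Its analysis uses the classical argument behind the extension theorem of Kirszbraun (1934). Extending a statistic from well-behaved data sets is a familiar device in differential privacy (Kasiviswanathan et al., 2013). The new step is Lemma 6, which bounds the variation of $\Phi$ with the sharp constant, even between regular pairs that are far apart.

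## 4 Statistical Properties

**Assumption 1** (Model). The rows of $X$ are independent $\mathcal N(0,K^{-1})$, with $K\in\mathcal K(s,M)$.

**Assumption 2** (Contamination). We observe $Y$, whose joint law with $X$ is arbitrary subject to $\mathbb E\|Y-X\|_n^2\le R^2$.

**Remark 1.** The adversary may inspect both $K$ and the whole sample. Assumption 2 includes independent sampling from any law within Wasserstein-2 distance $R$ of the Gaussian. Our lower bounds use only contaminations of this weaker kind.

### 4.1 Error Bounds for DROP

**Theorem 1.** *Let Assumption 1 hold with $\kappa^{-1}I\preceq K\preceq\kappa I$. There are positive constants $C_0,C,c$, depending only on $\kappa$, with the following property. Suppose that $C_0\tau\le\lambda\le1/(32\kappa^2\sqrt s)$. Let $\hat B\in\mathcal C$ satisfy*
$$F(\hat B)\le F(B^*)+\kappa^4ps\lambda^2,\tag{4}$$
*as does every minimizer of $F$ or of $\bar F$ over $\mathcal C$. Put $\Delta=\hat B-B^*$.*

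*(i) (Prediction and Estimation Bounds). With probability at least $1-s/p-2e^{-cn}$, simultaneously for all $Y$,*
$$\sum_{i=1}^p\Big(\frac1n\|X\Delta_i\|_2^2+\|\Delta_i\|_2^2+\lambda\|\Delta_i\|_1\Big)\le C\big(ps\lambda^2+\|Y-X\|_n^2\big).$$

*(ii) (Risk Bound). Under Assumption 2, $\ \mathbb E\sum_i\|\Delta_i\|_2^2\le C(ps\lambda^2+R^2)$.*

**Remark 2.** Statement (i) replaces (2) and its cone inequality by an explicit bound on all three errors. The choice $\lambda=C_0\tau$ does not involve $R$. Since $\bar F$ is convex and (4) tolerates optimization error, the rate is attained in polynomial time.

### 4.2 Exact Minimax Risk

**Theorem 2.** *Let Assumption 1 hold. There is $c=c(\eta,M)>0$ such that, if $s\ell\le cn$, the following statements hold for the estimator of Section 3.3.*

*(i) (Uniform Error Bound). There is a random variable $\zeta=\zeta(X,K)$ such that, for every $Y$,*
$$\|\hat K-K\|_F\le\zeta+(2+9\eta)M^{3/2}\|Y-X\|_n .$$

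*(ii) (Sampling Error). For an absolute constant $C$,*
$$(\mathbb E\zeta^2)^{1/2}\le\big(1+C\sqrt{\eta M}+4\ell^{-1/2}\big)\,\phi .$$

Let $\mathcal R_F$ be the minimax value of $\mathbb E\|\hat K-K\|_F^2$ under Assumptions 1 and 2. Let $\mathcal R_\beta$ be the minimax value of the nodewise risk $\mathbb E\sum_i\|\hat B_i-B_i^*\|_2^2$ when, in addition, every task has unit noise variance, that is, $K_{ii}=1$.

**Theorem 3.** *Fix $M\ge1$. Suppose that $s=o(p)$, $s\ell=o(n)$ and $R^2=o(p)$.*

*(i) (Exact Frobenius Risk). If $M=1$, then*
$$\mathcal R_F=(1+o(1))\big(\sqrt{2ps\log(p/s)/n}+2R\big)^2 .$$

*(ii) (Exact Nodewise Risk). If $M\ge2$ is an integer and $s\to\infty$, then both $\mathcal R_\beta$ and $\mathcal R_F$ equal*
$$(1+o(1))\big(\sqrt{2ps\log(p/s)/n}+2M^{3/2}R\big)^2 .$$

*(iii) (General Bounds). For every $M>1$, both risks are at most $(1+o(1))(\phi+2M^{3/2}R)^2$. They are at least $(1-o(1))(\phi+2R)^2$, even if one also requires $K\succeq I/M$. If $s\to\infty$, they are also at least $(1-o(1))(M\phi/\lceil M\rceil+2M^{3/2}R)^2$.*

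**Remark 3.** Rescaling the data in (i) gives the formula in the abstract, for the class with $\|K\|\le M$ and no separate diagonal bound. By (iii), Theorem 1(ii) with $\lambda=C_0\tau$ is rate optimal for $\kappa>1$. In (ii), the eigenvalue bound multiplies only the contamination term. In Lasso bounds, by contrast, the restricted eigenvalue enters the sampling term.

Shen et al. measure transport in an $\ell_q$ norm, with $q=\infty$ for the penalty in (1). Let $x_t,y_t$ denote the rows of $X,Y$.

**Corollary 1.** *Fix $M>1$ and $q\in[2,\infty]$. Replace Assumption 2 by $\mathbb E\,n^{-1}\sum_t\|y_t-x_t\|_q^2\le\delta$. Suppose that $s=o(p)$, $s\ell=o(n)$ and $\delta=o(p^{2/q})$. Then*
$$\mathcal R_\beta\asymp\phi^2+p^{1-2/q}\delta\quad(q<\infty),\qquad \phi^2+\frac{p\delta}{\log p}\lesssim\mathcal R_\beta\lesssim\phi^2+p\delta\quad(q=\infty).$$

**Remark 4.** For $q=\infty$, guarding each task against its own adversary suggests $\lambda=2\sqrt\delta$. The usual bound $ps\lambda^2$ is then of order $ps\delta$. Theorem 1 with $\lambda=C_0\tau$ has contamination term $p\delta$, which is smaller by a factor of $s$.

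## 5 Discussion

The nodewise tasks share one perturbation of the sample, and they pay for it once. Constrained DROP attains the resulting rate, and (3) attains the constants.

Three questions remain open. We do not know whether the constants can be reached in polynomial time. For non-integer $M$ and $s\to\infty$, each constant is sharp when its term dominates, but our bounds differ when the two terms are comparable. Finally, a logarithmic gap remains for $\ell_\infty$ transport.

## Appendix A. Concentration Lemmas

We use the following consequence of Davidson and Szarek (2001, Theorem II.13). Let $\mathcal V\subset\mathbb R^p$ be a fixed subspace of dimension at most $m$, and let $\epsilon=(\sqrt m+x)/\sqrt n$ with $x\ge0$. With probability at least $1-2e^{-x^2/2}$,
$$|w^\top(S-\Sigma)w'|\le(2\epsilon+\epsilon^2)\|w\|_\Sigma\|w'\|_\Sigma\qquad\text{for all }w,w'\in\mathcal V.\tag{5}$$
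For $m\ge s$, there are at most $e^{m\ell}$ subsets of $\{1,\dots,p\}$ of size $\min(m,p)$. Also $p\le e^{s\ell}$.

**Lemma 1.** *If $k\ge s$, then (R1) fails with probability at most $2e^{-\eta^2n/72}$.*

*Proof.* Any two vectors in (R1) lie in $\operatorname{span}\{e_j,Ke_j:j\in J\}$ for some $J$ of size $\min(4k,p)$. Apply (5) to these subspaces with $m=8k$ and $x=\sqrt{8k\ell}+\eta\sqrt n/6$. Then $\epsilon\le\eta/3$, so $2\epsilon+\epsilon^2\le\eta$. A union bound over at most $e^{4k\ell}$ sets finishes the proof. ∎

**Lemma 2.** *If $s\ell\le n$, then $\mathbb E\nu(X,K)^2\le C\phi^2$ for an absolute constant $C$.*

*Proof.* We have $(SK-I)e_j=(S-\Sigma)Ke_j$ and $\|Ke_j\|_\Sigma^2=K_{jj}\le1$. Apply (5) to the spans of $Ke_j$ and $\min(2s+1,p)$ coordinate vectors, with $m=4s$ and $x=\sqrt{6s\ell}+y$. With probability at least $1-2e^{-y^2/2}$, the $j$th term of $\nu^2$ is at most $(2\epsilon+\epsilon^2)^2$, where $\epsilon\le(5\sqrt{s\ell}+y)/\sqrt n$. Integrate this tail bound and sum over $j$. ∎

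**Lemma 3.** *Let $g,g'$ be independent $\mathcal N(0,I_n)$ vectors. If $\tau^2\le1/2$ and $u\ge0$, then*
$$\mathbb E\big(|g^\top g'|/n-(1+u)\tau\big)_+^2\le n^{-1}e^{-(1+2u-2\tau^2)\ell}.$$

*Proof.* Combine $y_+^2\le e^{n\tau y}/(n\tau)^2$, the bound $(n\tau)^2=2n\ell\ge2n$, and
$$\mathbb Ee^{\pm\tau g^\top g'}=(1-\tau^2)^{-n/2}\le e^{(1+2\tau^2)\ell}.\qquad∎$$

## Appendix B. Proof of Theorem 1

Here $C$ depends only on $\kappa$. Put $\omega=\lambda\sqrt{ps}$.

**Feasibility.** We have $\|KD^{-1}\|\le\kappa^2$. Hence $\|B^*\|\le2\kappa^2$, and every row and column of $B^*$ has $\ell_1$ norm at most $\kappa^2\sqrt s$. Thus $B^*\in\mathcal C$. Since $F\le\bar F$ and $\bar F(B^*)\le F(B^*)+\kappa^4\omega^2/4$, minimizers of either objective satisfy (4).

**Design and scores.** Take $\eta=1/(4\kappa^2)$. For $C_0$ large enough, the conditions on $\lambda$ give $k\ge s$, $1/k\le\lambda^2$, $\tau^2\le1/2$ and $\lambda\ge32\kappa\tau$. Work on the event (R1). The noise matrix $\varepsilon=XKD^{-1}$ then satisfies $1/2\le\|\varepsilon_i\|_n\le C$ for all $i$.

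Split any $h\in\mathbb R^p$ into blocks of $k$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt k$. Applying (R1) to the blocks gives
$$|h^\top(S-\Sigma)h|\le\frac{\|h\|_2^2+\lambda^2\|h\|_1^2}{2\kappa},\qquad \|\varepsilon h\|_n\le C(\|h\|_2+\lambda\|h\|_1).\tag{6}$$
The first inequality implies $\|h\|_2^2\le2\kappa\|Xh\|_n^2+\lambda^2\|h\|_1^2$.

For $j\ne i$, the vectors $X_j$ and $\varepsilon_i$ are independent, and their entries have variance at most $\kappa$. Lemma 3 with $u=1$ gives
$$\mathbb E\,\Xi^2\le\frac{\kappa^2s^2}{n}\le\frac sp\,\omega^2,\qquad\text{where }\ \Xi^2=\sum_{j\ne i}\big(|X_j^\top\varepsilon_i|/n-2\kappa\tau\big)_+^2.\tag{7}$$

Set
$$U=Y-X,\quad d=\|U\|_n,\quad \alpha=\|X\Delta\|_n,\quad \Lambda=\lambda|\Delta|_1,\quad N^2=\alpha^2+\Lambda .$$
Every row and column of $\Delta$ has $\ell_1$ norm at most $1/(16\lambda)$. Hence $\sum_i\lambda^2\|\Delta_i\|_1^2\le\Lambda/16$, and likewise for $\Delta^\top$. Applying (6) to the columns and rows of $\Delta$ gives
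$$\|\Delta\|_F\le CN,\qquad\|\varepsilon\Delta^\top\|_n\le CN.\tag{8}$$

**Squared loss.** Let $P=U(I-B^*)$ and $Q=U(I-\hat B)$. The spectral constraint gives $\|P\|_n+\|Q\|_n\le Cd$. The residual matrices at $B^*$ and $\hat B$ are $\varepsilon+P$ and $\varepsilon-X\Delta+Q$. Since $Q-P=-U\Delta$,
$$\sum_i\big\{r_i(\hat B)^2-r_i(B^*)^2\big\}=\|X\Delta-Q\|_n^2-\|P\|_n^2-2\langle\varepsilon,X\Delta\rangle_n-2\langle\varepsilon\Delta^\top,U\rangle_n .$$
As $\Delta$ has zero diagonal, $\langle\varepsilon,X\Delta\rangle_n\le2\kappa\tau|\Delta|_1+\Xi\|\Delta\|_F$. By (8), the difference above is at least
$$\tfrac12\alpha^2-\tfrac18\Lambda-Cd^2-CN(d+\Xi).\tag{9}$$

**Penalty.** We use
$$r_i(\hat B)\ge\|\varepsilon_i\|_n-\|X\Delta_i\|_n-\|Q_i\|_n,\qquad r_i(B^*)\le\|\varepsilon_i\|_n+\|P_i\|_n,$$
$$\|\hat B_i\|_1-\|B_i^*\|_1\ge\|\Delta_i\|_1-2\sqrt s\,\|\Delta_i\|_2 .$$
Also $(\sum_i\lambda^2\|B_i^*\|_1^2)^{1/2}\le\kappa^2\omega$ and $(\sum_i\lambda^2\|\hat B_i\|_1^2)^{1/2}\le\kappa^2\omega+\sqrt\Lambda/4$. By Cauchy–Schwarz, the penalty at $\hat B$ minus the penalty at $B^*$ is at least
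$$\tfrac12\Lambda-C\omega N-(\alpha+Cd)\big(\kappa^2\omega+\tfrac14\sqrt\Lambda\big)-Cd\omega.\tag{10}$$

**Conclusion.** Add (9) and (10), and use $\alpha\sqrt\Lambda/4\le N^2/8$. With (4), this gives
$$\tfrac14N^2\le CN(\omega+d+\Xi)+C(\omega+d)^2 .$$
Thus $N^2+\|\Delta\|_F^2\le C(\omega^2+d^2+\Xi^2)$.

Statement (i) follows from Lemma 1 and Markov's inequality applied to (7). For (ii), take expectations. Outside (R1) we have $\|\Delta\|_F^2\le16\kappa^4p$, which contributes at most $Cpe^{-cn}\le C\omega^2$. ∎

## Appendix C. Proof of Theorem 2

Take $c(\eta,M)$ small enough that $k\ge2s+2$ and $\tau^2\le\eta$. We decrease it further where needed. The rows of $Z=XK$ are $\mathcal N(0,K)$, and
$$T(X,K)=K-W,\qquad W=Z^\top Z/n-K .$$

**Lemma 4.** *The true pair $(X,K)$ is regular with probability at least $1-e^{-c_1n}$, where $c_1=c_1(\eta,M)>0$.*

*Proof.* Lemma 1 handles (R1), which implies $\|Z_j\|_n^2\le1+\eta$ for every $j$. Fix $j$, and let $J=\{i:K_{ij}=0\}$. The columns $(Z_i)_{i\in J}$ are jointly independent of $Z_j$.

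Condition on a value of $Z_j$ with $\|Z_j\|_n^2\le1+\eta$. Then $(W_{ij})_{i\in J}$ is centered Gaussian. Its variances are at most $(1+\eta)/n$, and its covariance has norm at most $2M/n$. Define
$$f^2=\sum_{i\in J}\big(|W_{ij}|-\sqrt{1+\eta}\,\tau\big)_+^2 .$$
A standard normal $g$ satisfies $\mathbb E(|g|-x)_+^2\le e^{-x^2/2}$, so the conditional mean of $f$ is at most $\sqrt{s/n}$. For small $c$, this is at most $\eta^2/260$.

If column $j$ violates (R2), more than $k/2$ indices $i\in J$ have $|W_{ij}|>(1+\eta)\tau$. Then
$$f^2\ge\frac k2\Big(\frac{\eta\tau}2\Big)^2\ge\frac{\eta^4}{16000},$$
so $f\ge\eta^2/130$. Since $f$ is a 1-Lipschitz function of $(W_{ij})_{i\in J}$, Gaussian concentration bounds the probability of this by $\exp(-c'\eta^4n/M)$, with $c'$ absolute. Take a union bound over the $p\le e^{cn}$ columns. ∎

**Lemma 5.** $(\mathbb E\|\Phi(X,K)-K\|_F^2)^{1/2}\le(1+\eta+3\ell^{-1/2})\phi$.

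*Proof.* We have $\mathbb EW_{ij}^2=(K_{ii}K_{jj}+K_{ij}^2)/n\le2/n$, so the diagonal contributes at most $2p/n$. Each of the at most $ps$ nonzero off-diagonal entries of $K$ contributes at most $((1+\eta)\tau+\sqrt{2/n})^2$. If $K_{ij}=0$, Lemma 3 with $u=\eta$ bounds the contribution by $e^{-\ell}/n\le s/(np)$. The root of the total is at most $\sqrt{ps}\,((1+\eta)\tau+4/\sqrt n)$. ∎

**Lemma 6** (Stability of the oracle). *Let $(X,K)$ and $(X',K')$ be regular, with corresponding quantities $\Phi,\nu$ and $\Phi',\nu'$. Then*
$$\|\Phi-\Phi'\|_F^2\le\gamma\|X-X'\|_n^2+18\eta M(\nu^2+\nu'^2).$$

*Proof.* Put $U=X'-X$, $d=\|U\|_n$, $\Gamma=K-K'$ and $H=\Phi-\Phi'$. Both $\Gamma$ and $H$ are symmetric with $2k$-sparse columns. Let $a=\|\Sigma^{1/2}\Gamma\|_F$ and $a'=\|\Sigma'^{1/2}\Gamma\|_F$. The claim is symmetric in the two pairs, so assume $a\ge a'$. Note that $\|\Gamma\|_F\le\sqrt M\,a$, and that
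$$S'-S=(U^\top X'+X^\top U)/n.\tag{11}$$
By (R1), every matrix $A$ with $2k$-sparse columns satisfies
$$\max\big(\|XKA\|_n,\ \|X'K'A\|_n\big)\le\sqrt{(1+\eta)M}\,\|A\|_F.\tag{12}$$

*Step 1: a crude bound on $\Gamma$.* Take the inner product of $\Gamma$ with the identity
$$S\Gamma=(SK-I)-(S'K'-I)+(S'-S)K'.$$
The columns of $\Gamma$ are $(2s+1)$-sparse. Using (R1), the definition of $\nu$, (11) and (12), we obtain
$$(1-\eta)a^2\le\nu a+\nu'a'+\langle U,X'K'\Gamma\rangle_n+\langle X\Gamma,UK'\rangle_n\le\big(\nu+\nu'+2\sqrt{1+\eta}\,Md\big)a .$$
As $\eta\le1/4$,
$$a'\le a\le\tfrac43(\nu+\nu')+3Md.\tag{13}$$

*Step 2: a sharp bound on $H$.* Soft thresholding is nondecreasing and 1-Lipschitz. Hence $\|H\|_F^2\le\langle H,T-T'\rangle$, where $T=T(X,K)$ and $T'=T(X',K')$. Expanding the right side verifies the identity
$$T-T'=K(S'-S)K'-(KS-I)\Gamma-\Gamma(S'K'-I).$$
For the first term, (11) and (12) give
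$$\langle H,K(S'-S)K'\rangle=\langle UK,X'K'H\rangle_n+\langle XKH,UK'\rangle_n\le2\sqrt{1+\eta}\,M^{3/2}d\,\|H\|_F .$$
For the second, (R1) gives
$$|\langle H,(KS-I)\Gamma\rangle|=\Big|\sum_j(KH_j)^\top(S-\Sigma)\Gamma_j\Big|\le\eta\sqrt M\,a\,\|H\|_F .$$
After transposition, the third term obeys the same bound with $a'$ in place of $a$. Combining these with (13),
$$\|H\|_F\le(2+7\eta)M^{3/2}d+\tfrac83\eta\sqrt M(\nu+\nu').$$
Square this, using $(x+y)^2\le(1+\eta)x^2+(1+\eta^{-1})y^2$ and $(\nu+\nu')^2\le2(\nu^2+\nu'^2)$. ∎

**Lemma 7.** *For every $Y$, problem (3) has a unique minimizer, and its value is at most zero.*

*Proof.* Regular pairs exist by Lemma 4. Take finitely many, indexed by $l$, and put $\rho_l^2=\gamma\|Y-X^{l}\|_n^2+18\eta M\nu_l^2$. For probability weights $\pi_l$, let $\bar\Phi=\sum_l\pi_l\Phi^l$. By Lemma 6,
$$\sum_l\pi_l\|\bar\Phi-\Phi^l\|_F^2=\frac12\sum_{l,l'}\pi_l\pi_{l'}\|\Phi^l-\Phi^{l'}\|_F^2\le\frac\gamma2\sum_{l,l'}\pi_l\pi_{l'}\|X^l-X^{l'}\|_n^2+18\eta M\sum_l\pi_l\nu_l^2 .$$
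The right side is at most $\sum_l\pi_l\rho_l^2$, because the variance of the $X^l$ is at most their mean squared distance to $Y$.

The function $\sum_l\pi_l(\|A-\Phi^l\|_F^2-\rho_l^2)$ is convex in $A$ and linear in $\pi$. The minimax theorem, applied on the convex hull of the $\Phi^l$, therefore gives an $A$ with $\|A-\Phi^l\|_F\le\rho_l$ for all $l$. By compactness, the closed balls belonging to all regular pairs have a common point. At this point the objective in (3) is at most zero.

The objective is strongly convex in $A$ and lower semicontinuous in $(A,Y)$. Its minimizer is therefore unique, and it is measurable in $Y$ (Rockafellar and Wets, 1998, Theorem 14.37). ∎

**Proof of Theorem 2.** Projection onto a convex set containing $K$ does not increase the error. If the true pair is regular, Lemma 7 gives
$$\|\hat K-K\|_F\le\|\Phi(X,K)-K\|_F+\sqrt{18\eta M}\,\nu(X,K)+\sqrt\gamma\,\|Y-X\|_n .$$
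In that case let $\zeta$ be the sum of the first two terms. Otherwise let $\zeta=M\sqrt p$, which always bounds the error. Since $\sqrt\gamma\le(2+9\eta)M^{3/2}$, statement (i) follows.

For small $c$ we have $M^2e^{-c_1n}\le1/n$, so irregular samples contribute at most $p/n\le\phi^2/\ell$ to $\mathbb E\zeta^2$. Lemmas 2 and 5 and Minkowski's inequality give (ii). ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

We use a special case of Le, Levina and Vershynin (2017, Theorem 2.1). Let $J$ be the adjacency matrix of the random graph $G(p,\bar d/p)$. With probability at least $1-1/p$, the following holds. Choose any set of at most $10p/\bar d$ vertices and delete any of the edges incident to it. If the resulting graph has adjacency matrix $J'$ and maximum degree $d'$, then $\|J'-\mathbb EJ\|\le C(\sqrt{\bar d}+\sqrt{d'})$, with $C$ absolute.

The next lemma adapts the sparse-prior argument of Donoho and Johnstone (1994) to hard constraints on the degree and the spectrum.

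**Lemma 8.** *Fix $\eta\in(0,1)$. Let $s=o(p)$, $s\ell=o(n)$ and $b=(1-\eta)\tau$. For a suitable constant $C_\eta$, let $\Omega$ be the set of symmetric matrices $A\in\{0,\pm1\}^{p\times p}$ with zero diagonal, at most $s$ nonzero entries per column, and $\|A\|\le C_\eta\sqrt s$. Given $n$ independent $\mathcal N(0,(I+bA)^{-1})$ vectors, every estimator, randomized or not, satisfies*
$$\max_{A\in\Omega}\mathbb E_A\|\hat A-A\|_F^2\ge(1-\eta-o(1))\,ps .$$

*Proof.* Let $L\ge4/\eta^2$ be a large constant and put $z=Ls/p$. Draw a graph $G$ of maximum degree at most $s$ with probability proportional to $z^{|G|}$, where $|G|$ is its number of edges. Give all vertex pairs independent uniform signs. Let $A$ be the signed adjacency matrix of $G$, and let $\pi$ be its law.

*Step 1: the graph is nearly regular.* Let $u$ count the vertices of degree less than $s$, and let $v$ count the non-edges joining two of them. Then $2v\ge(u-s)_+^2$. Adding an edge multiplies the weight of a graph by $z$, so $z\,\mathbb Ev=\mathbb E|G|\le ps/2$. Hence $\mathbb Eu\le s+p/\sqrt L$. Since $2|G|\ge s(p-u)$,
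$$2\,\mathbb E|G|\ge(1-L^{-1/2}-o(1))\,ps.\tag{14}$$

*Step 2: the spectrum is small.* Given the states of all other pairs, a pair is an edge with probability at most $z$. Exposing pairs one at a time, we may couple $G\subset G_0\sim G(p,z)$, independently of the signs. Put $\bar d=Ls/2$. The positive edges of $G_0$ form a copy of $G(p,\bar d/p)$, and so do the negative edges.

Let $V_0$ be the set of vertices whose degree in $G_0$ exceeds $4\bar d$. By the Chernoff and Markov inequalities,
$$\mathbb P(|V_0|>10p/\bar d)\le\bar d\,e^{-2\bar d/3}/10 .$$
Obtain $G_1$ from $G_0$ by deleting the edges that touch $V_0$ and are not in $G$. Then $G\subset G_1$, and $G_1$ has maximum degree at most $4\bar d$.

Apply the cited theorem to the positive and negative edges separately, and subtract. The two expectations cancel. So the signed adjacency matrix $A_1$ of $G_1$ has norm at most $h=C'\sqrt{\bar d}$, with $C'$ absolute, except with probability $2/p+\bar d\,e^{-2\bar d/3}/10$.

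Flipping the signs on $G_1\setminus G$ gives a matrix $A_1'$ with the same law as $A_1$, and $A=(A_1+A_1')/2$. Thus, for large $L$,
$$\pi(\|A\|>h)\le L^{-1/2}+o(1).\tag{15}$$
Choose $C_\eta$ so that $h+1\le C_\eta\sqrt s$.

*Step 3: single edges are undetectable.* Suppose that $\|A\|\le h$ and $A_{ij}\ne0$. Let $A^0\in\Omega$ be $A$ with this edge removed. Let $\mathcal L$ be the likelihood ratio of the sample under $A$ against $A^0$. Write $\mu_l$ for the eigenvalues of
$$b\,(I+bA)^{-1/2}(A-A^0)(I+bA)^{-1/2}.$$
As $bh\to0$, we have $\sum_l\mu_l^2=(2+o(1))b^2$, uniformly in $A,i,j$. Under $A$, the variable $\log\mathcal L$ has mean
$$\frac n2\sum_l\{-\log(1-\mu_l)-\mu_l\}=(1+o(1))(1-\eta)^2\ell$$
and variance $\frac n2\sum_l\mu_l^2=O(\ell)$. Since $\log z=-\ell+O(1)$ and $\ell\to\infty$, Chebyshev's inequality gives $z\mathcal L\to0$ in probability, uniformly. Minimizing pointwise over $\hat A_{ij}$,
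$$\mathbb E_A(\hat A_{ij}-A_{ij})^2+z^{-1}\mathbb E_{A^0}\hat A_{ij}^2\ge\mathbb E_A\frac1{1+z\mathcal L}=1-o(1).\tag{16}$$

*Step 4: summation.* For fixed $(i,j)$, each $A^0$ comes from at most two matrices $A$, and $\pi(A^0)/2=\pi(A)/z$. Multiply (16) by $\pi(A)$ and sum over $A$ and ordered pairs $(i,j)$. This gives
$$\sum_{A\in\Omega}\pi(A)\,\mathbb E_A\|\hat A-A\|_F^2\ge(1-o(1))\,\mathbb E\big[2|G|\,\mathbf 1\{\|A\|\le h\}\big].$$
By (14) and (15), the right side is at least $(1-2L^{-1/2}-o(1))ps$. ∎

**Proof of Theorem 3.** For the upper bounds, apply Theorem 2 and Minkowski's inequality, letting $\eta\to0$ slowly. When $K_{ii}=1$, take $\hat B_{ji}=-\hat K_{ji}$ for $j\ne i$. Its nodewise loss is at most the Frobenius loss of $\hat K$. Note that $\ell\sim\log(p/s)$.

For the lower bounds, first let $M>1$. Fix a block size $m$, and assume that $m=1$ or $s\to\infty$. Put $p'=\lfloor p/m\rfloor$ and $s'=\lfloor(s-m+1)/m\rfloor$. Then $p's'\sim ps/m^2$ and $\log(ep'/s')\sim\ell$. Take $b$ and $\Omega$ from Lemma 8 for $(p',s')$.

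Let the columns of $V\in\mathbb R^{p\times p'}$ be the normalized indicators of $p'$ disjoint blocks of size $m$. Choose $\rho\in[0,1)$ with $\theta=1+(m-1)\rho<M$. Let $K_0$ have unit diagonal, entries $\rho$ within blocks, and zeros elsewhere. Then $K_0V=\theta V$, and the other eigenvalues of $K_0$ are $1-\rho$ or $1$. For $A\in\Omega$, define
$$K_A=K_0+\theta a\,VAV^\top,\qquad a=b+2(1-\eta)R\sqrt{\theta/(p's')} .$$
The hypotheses give $a\|A\|\to0$ uniformly. So $K_A$ is eventually positive definite with norm at most $M$. It has unit diagonal and degree at most $m-1+ms'\le s$.

For $x\sim\mathcal N(0,K_A^{-1})$, the vector $\sqrt\theta\,V^\top x$ is $\mathcal N(0,(I+aA)^{-1})$. It is independent of $(I-VV^\top)x$, whose law does not depend on $A$. The adversary replaces each row $x$ by
$$y=x+V\big\{(I+aA)^{1/2}(I+bA)^{-1/2}-I\big\}V^\top x .$$
For large $n$, the cost is
$$\mathbb E\|y-x\|_2^2=\frac1\theta\big\|(I+bA)^{-1/2}-(I+aA)^{-1/2}\big\|_F^2\le(1+o(1))\frac{(a-b)^2p's'}{4\theta}\le R^2 .$$
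Now $\sqrt\theta\,V^\top y\sim\mathcal N(0,(I+bA)^{-1})$, and the rest of $y$ is independent noise whose law does not depend on $A$. This is the experiment of Lemma 8.

Any estimator $\hat K$ defines $\hat A=V^\top(\hat K-K_0)V/(\theta a)$, and $\|\hat K-K_A\|_F\ge\theta a\|\hat A-A\|_F$. A nodewise estimator is covered by taking $\hat K=I-\hat B$. Both risks are therefore at least
$$(1-\eta-o(1))\,\theta^2a^2p's'=\big((1-\eta)^3-o(1)\big)\Big(\frac\theta m\,\phi+2\theta^{3/2}R\Big)^2 .$$

Let $\eta\downarrow0$. The choice $m=1$ gives the first lower bound in (iii), and the eigenvalues of $K_A$ then tend to one. The choice $m=\lceil M\rceil$ with $\theta\uparrow M$ gives the second, and hence (ii). For (i), repeat the argument with $m=1$, $K_0=\theta I$ and $\theta\uparrow1$. ∎

**Proof of Corollary 1.** The upper bounds follow from $\|u\|_2^2\le p^{1-2/q}\|u\|_q^2$ and Theorem 2.

For the lower bounds, use the construction above with $m=1$. The displacement $y-x$ is centered Gaussian with covariance
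$$\big\{(I+bA)^{-1/2}-(I+aA)^{-1/2}\big\}^2\preceq(a-b)^2A^2 .$$
Each coordinate thus has variance at most $(a-b)^2s\le4R^2/p$. It follows that $\mathbb E\|y-x\|_q^2$ is at most $C_qp^{2/q-1}R^2$ for finite $q$, and at most $CR^2\log p/p$ for $q=\infty$. Choose $R$ so that this bound equals $\delta$. Then $R^2=o(p)$, and the lower bound just proved applies. ∎
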